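# Unbounded Delay in the Collision-Free Execution of Planar Bottleneck Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic bottleneck assignment can be executed without collisions in the bottleneck time $B$ if its robustness margins exceed the safety distance $s$. We show that wide spacing of the agents cannot replace this condition, even if an arbitrary constant delay is accepted. For agents with unit speed limit in the obstacle-free Euclidean plane, and for any fixed spacing,we construct instances with a unique bottleneck assignment and positive margins in which every collision-free execution of that assignment takes time at least $B+(1-o(1))\,s\log^*(B/s)$. The bound applies to arbitrary, centrally planned trajectories. On these instances the delay bound is tight up to a constant factor, and a different assignment can be executed on straight lines in time $B+s$. A case study shows that the time can be of order $B^{3/2}$ if agents may not leave their straight paths.

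## I. Introduction

When interchangeable agents travel to a set of destinations in parallel, the Bottleneck Assignment Problem (BAP) is the natural way to allocate them. It minimises the longest trip, whose length $B$ is the completion time at unit speed if the agents ignore each other. How much time must be added to keep them apart depends on the geometry of the optimal assignment.

Point agents that follow a lexicographic bottleneck assignment at constant velocities do not collide [2]. For agents of finite size with separated starts and destinations, minimising the sum of squared distances gives safe straight-line motion [3], but may increase the longest trip. Collisions have also been resolved by postponing departures [4] and by accounting for them within the bottleneck assignment [5]. For an arbitrary prescribed assignment, well-separated discs can be moved within a constant factor of the longest trip, whereas densely packed discs cannot [6].

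The closest work is that of Wood, Khoo, Michael, Manzie and Shames [1]. They attach robustness margins to a sequential bottleneck assignment and construct local safe sets whenever the smallest margin $\mu$ exceeds the safety distance $s$. These sets admit motion with no delay at all. The margin condition is restrictive, and [1] suggests looking for other constraints derived from the assignment. A natural goal is to assume only that the agents are far apart, to keep the optimal assignment, and to accept a constant delay.

We prove that no method achieves this goal in the Euclidean plane. For every fixed spacing, we give instances whose least possible delay is $\Theta(s\log^*(B/s))$. Here $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ down to at most one. To our knowledge, this is the first unbounded lower bound on the delay of a bottleneck-optimal assignment for well-separated agents with unrestricted paths.

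The delay comes from groups of agents that join a common moving front at very different times. An earlier group must either spread out to admit a later one or stay at a different distance from the centre of the front, and both options cost time. Our lower bound selects scales by the pigeonhole argument for bounded monotone quantities that is familiar from regularity lemmas. Our matching schedule resembles the merging of sorted structures in [7].

Section II defines the delay, and Section III constructs the instances. Section IV proves the two bounds. Section V studies agents confined to straight paths, and Section VI concludes.

## II. Problem Formulation

We consider $n$ agents with positions $p_a(t)\in\mathbb R^2$ and $n$ destinations. Assignment costs are Euclidean distances from initial positions to destinations, and $B$ is the optimal value of the BAP. Lengths are scaled so that $s=1$.

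**Assumption 1.** Any two initial positions are at least $\Delta$ apart, and so are any two destinations.

**Definition 1 (Execution).** An *execution* of an assignment in time $T$ is a family of 1-Lipschitz trajectories on $[0,T]$ that lead each agent to its assigned destination, with $\|p_a(t)-p_b(t)\|>1$ for all $t$ and $a\ne b$. Its *delay* is $T-B$.

If $\mu>1$, the assignment of [1] has an execution with zero delay. Indeed, take the timing parameter of [1] to be $t+(\mu-1)/2$. The saturation values there exceed the trip lengths by at least $(\mu-1)/2$. An agent that drives straight at unit speed and then stops therefore satisfies [1, Assumptions 4 and 5], and [1, Theorem 1] applies.

**Problem 1.** Is there a spacing $\Delta$ and a constant $D$ such that every instance satisfying Assumption 1 has a bottleneck-optimal assignment that can be executed with delay at most $D$?

## III. Task Assignment

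### A. Nested Rows

Increasing $\Delta$ only strengthens Assumption 1, so let $\Delta\ge64$ be a fixed power of two. Constants in $O(\cdot)$ and rates in $o(\cdot)$ may depend on $\Delta$. For an integer $L\ge2$ and real $k$, set
$$q=\Delta^2,\qquad X_k=q^{L+k},\qquad t_k=X_k^2,\qquad B=X_L^4 .$$
We use the orthonormal vectors $u(\varphi)=(\sin\varphi,\cos\varphi)$ and $v(\varphi)=(\cos\varphi,-\sin\varphi)$, which satisfy $u(\alpha)\cdot v(\beta)=\sin(\alpha-\beta)$.

A *label* is a string $\omega\in\{0,1\}^L$, and its angle is $\varphi(\omega)=2\Delta\sum_l\omega_l/X_l$. Labels are ordered lexicographically. If $\omega<\omega'$ first differ in digit $l$, then
$$\frac{3\Delta}{2X_l}\le\varphi(\omega')-\varphi(\omega)\le\frac{3\Delta}{X_l}.\tag{1}$$

**Definition 2 (The instance $\mathcal I_L$).** For each $k\in\{1,\dots,L\}$ and $c\in\{0,1\}^k$ there is a *row* of $X_k/\Delta$ agents of *generation* $k$. They have the *radii* $X_k,X_k+\Delta,\dots,2X_k-\Delta$. The $2^{L-k}$ labels with prefix $c$ are distributed equally among them, in non-decreasing order of radius. An agent $a$ with radius $\rho_a$ and label angle $\varphi_a$ has
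$$p_a(0)=\rho_av(\varphi_a),\qquad g_a=p_a(0)+Bu(\varphi_a).$$

Within a generation, all labels occur equally often. Since $2^L\le n\le B=q^{8L}$, both $\log^*n$ and $\log^*B$ equal $\log^*L+O(1)$. We write $a\prec b$ if $a$ has the smaller label, or the same label and the smaller radius. Within a row, this is the order of the radii.

### B. Bottleneck Assignment

**Proposition 1 (Proof in Appendix I).** The instance $\mathcal I_L$ satisfies Assumption 1. The assignment $\Pi^*:a\mapsto g_a$ is the unique solution of the BAP and has value $B$. All its robustness margins, in the sense of [1], are at least $\sqrt{B^2+\Delta^2}-B\ge1/B$.

Thus $\Pi^*$ is a robust lexicographic assignment, and no tie-breaking rule can avoid it. Its conflicts do not arise immediately.

**Proposition 2 (Proof in Appendix II).** Let two agents drive straight towards their destinations under $\Pi^*$ at unit speed, and let $k$ be the smaller of their generations. They stay at least $\Delta/2$ apart until time $2t_{k+1}$.

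### C. An Alternative Assignment

The delay established below can be avoided by giving up exact optimality.

**Proposition 3 (Proof in Appendix III).** The instance $\mathcal I_L$ has an assignment that can be executed in time $B+1$ with constant velocities. In this execution all agents stay at least $\Delta/2$ apart.

## IV. Collision Avoidance

### A. Necessary Conditions for Collision Avoidance

Consider an execution of $\Pi^*$ with delay $D$. We define the *lag* $\delta_a$ and the *offset* $\xi_a$ of an agent by
$$p_a(t)=(t-\delta_a(t))\,u(\varphi_a)+\xi_a(t)\,v(\varphi_a).$$

**Lemma 1.** The lag is non-decreasing and takes values in $[0,D]$. For $t'\le t$,
$$|\xi_a(t)|\le\rho_a+\sqrt{2Dt'}+\sqrt{2t\,(\delta_a(t)-\delta_a(t'))}.\tag{2}$$

*Proof.* Suppose that the lag and offset change by $x$ and $y$ during a time $\tau$. The speed limit gives $(\tau-x)^2+y^2\le\tau^2$, so $x\ge0$ and $y^2\le2\tau x$. Apply this to $[0,t']$ and $[t',t]$, using $\delta_a(0)=0$, $\xi_a(0)=\rho_a$ and $\delta_a(B+D)=D$. ∎

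For $t>2D$, the polar angle $\vartheta_a=\varphi_a+\arctan(\xi_a/(t-\delta_a))$ is continuous, and
$$|\vartheta_a-\varphi_a|\le\frac{2|\xi_a|}{t},\qquad 0\le\|p_a\|-(t-\delta_a)\le\frac{\xi_a^2}{t}.\tag{3}$$

We now compare two generations from time $t_h$ onwards. The *age* of generation $k$ at that time is $h-k$.

**Assumption 2.** The integer $K$ is sufficiently large in terms of $\Delta$, and $D\le K$. The integers $A$ and $h$ satisfy $A\ge K^4$ and $3A<h\le L-3A$.

**Definition 3.** Given $(h,A)$, an agent $y$ of generation $h-A$ is

- *calm* if $\delta_y(t_{h+3A})-\delta_y(t_{h-A/2})\le1/K$;
- *outlying* if $|\vartheta_y(t_h)-\varphi_y|>4/X_{h+2A}$.

An agent $o$ of generation at most $h-3A$ is

- *still* if $\delta_o(t_{h+3A})-\delta_o(t_{h-3A})\le q^{-5A}$;
- *flanked* if there are still agents $o^-$ and $o^+$ with the following properties. All three agents have the same value of $\lfloor K\delta(t_h)\rfloor$ and the same first $h+2A$ label digits. Their label prefixes of length $h+3A$ increase strictly in the order $o^-,o,o^+$.

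Counting shows that almost all agents of the younger generation are outlying, and that few still agents are unflanked.

**Lemma 2.** Let Assumption 2 hold. At most a fraction $2^{-A}$ of generation $h-A$ is not outlying. At most a fraction $2(K^2+1)2^{-A}$ of all labels is carried by still agents that are not flanked.

*Proof.* Fix a prefix of length $h+2A$. Generation $h-A$ has $X_{h-A}8^{-A}/\Delta$ agents with this prefix. By (1), their label angles lie in an interval of length $1/X_{h+2A}$.

At time $t_h$, those that are not outlying have polar angles in an interval of length $9/X_{h+2A}$. Their norms, $(t_h-\delta)/\cos(\vartheta-\varphi)$, lie in $[t_h-K,t_h+1]$. They therefore occupy an annular sector of thickness $K+1$ and arc length at most $10X_{h-2A}$. Such a sector holds $O(KX_{h-2A})$ points that are more than one apart. The fraction in question is thus $O(K(8/q)^A)\le2^{-A}$.

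The prefix has $2^A$ extensions to length $h+3A$, and $\lfloor K\delta(t_h)\rfloor$ takes at most $K^2+1$ values. Fix one value. Among the still agents with this value and prefix, only those with the smallest or largest occurring extension can fail to be flanked. ∎

**Proposition 4.** Let Assumption 2 hold. Suppose that $y$ is calm and outlying, that $o$ is still and flanked, and that both have the same label. Then
$$|\delta_y(t_h)-\delta_o(t_h)|>1-6/K .$$

*Proof.* Let $t\in[t_h,t_{h+3A}]$ and $z\in\{o^-,o^+\}$. Inequality (2) gives
$$|\xi_y(t)|\le2X_{h-A}+\sqrt{2K}X_{h-A/2}+\sqrt{2t/K}\le2\sqrt{t/K},$$
$$|\xi_z(t)|\le(2+\sqrt{2K})X_{h-3A}+\sqrt{2t}\,q^{-5A/2}\le q^{-2A}\sqrt t\le2\sqrt{t/K}.$$
Assume that $\vartheta_y(t_h)>\varphi_y+4/X_{h+2A}$, and take $z=o^+$. The opposite case is symmetric, with $z=o^-$.

By (1) and (3),
$$\vartheta_z(t_h)\le\varphi_z+2/X_{h+2A}\le\varphi_y+3/X_{h+2A}<\vartheta_y(t_h).$$
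At time $t_{h+3A}$, both polar angles are within $1/X_{h+3A}$ of the respective label angles, whereas $\varphi_z-\varphi_y\ge\Delta/X_{h+3A}$. The angular order of $y$ and $z$ has therefore reversed. At some intermediate time $t$ they lie on the same ray from the origin, so their norms differ by more than one.

For both agents, (3) and the bound on the growth of the lag give
$$-1/K\le\|p(t)\|-(t-\delta(t_h))\le4/K .$$
Hence $|\delta_y(t_h)-\delta_z(t_h)|>1-5/K$. Finally, $|\delta_z(t_h)-\delta_o(t_h)|<1/K$. ∎

### B. A Lower Bound on the Delay

It remains to find many agents to which Proposition 4 applies pairwise at one common time.

**Theorem 1.** As $L\to\infty$, every execution of $\Pi^*$ in $\mathcal I_L$ has delay at least $(1-o(1))\log^*L$.

*Proof.* For a large integer $K$, define $\bar A_{-1}=K^4$ and $\bar A_r=q^{8\bar A_{r-1}}$. We show that $L\ge16\bar A_K$ implies $D>K-6$. We may assume that $D\le K$.

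*Averaging.* Let $H$ be the set of integers in $[L/4,L/2]$, so that $|H|\ge L/5$. For integers $k,j\ge1$ with $k+j\le L$, let $d(k,j)$ be the mean of $\delta_a(t_{k+j})-\delta_a(t_{k+j-1})$ over generation $k$. Set $d(k,j)=0$ otherwise, and define
$$E_j=\frac1{|H|}\sum_kd(k,j).$$
Lemma 1 gives $\sum_jE_j\le5K$. Let $A\le\bar A_K$ be a positive integer, let $h$ be uniform in $H$, and let $a$ be uniform in generation $h-A$. For $0\le\alpha\le A$ and integers $0\le\beta\le3A$, we then have
$$\mathbb E\,[\delta_a(t_{h+\beta})-\delta_a(t_{h-\alpha})]\le\sum_{A-\alpha<j\le A+\beta}E_j .\tag{4}$$

*Choice of ages.* Put $A_{-1}=K^4$. For $r=0,\dots,K$, we choose $A_r$ from $A=A_{r-1}$ as follows.

The intervals $(Y/2,8Y]$ with $Y=16^iq^{7A}$ and $0\le i<K^4$ are disjoint. Choose one on which the $E_j$ sum to at most $5K^{-3}\le1$. The interval $(Y,2Y]$ contains at least $q^{6A}$ disjoint intervals $(A'-3A,A'+3A]$ with integer $A'$. Let $A_r$ be the centre of one with the smallest sum. Then $3A_{r-1}\le A_r\le q^{8A_{r-1}}$, so $A_r\le\bar A_r$, and
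$$\sum_{A_r/2<j\le4A_r}E_j\le\frac5{K^3},\qquad\sum_{A_r-3A_{r-1}<j\le A_r+3A_{r-1}}E_j\le q^{-6A_{r-1}}.\tag{5}$$
Assumption 2 holds for every pair $(h,A_r)$ with $h\in H$.

*Choice of agents.* Choose $h\in H$ and a label $\omega$ uniformly and independently. For $r=0,\dots,K$, choose $a_r$ uniformly among the agents of generation $h-A_r$ with label $\omega$. Given $h$, each $a_r$ is uniform in its generation. By (4), (5), Markov's inequality and Lemma 2:

- With respect to $(h,A_r)$, agent $a_r$ fails to be calm and outlying with probability at most $5K^{-2}+2^{-K^4}$.
- With respect to $(h,A_i)$, where $0\le i<r$, agent $a_r$ fails to be still and flanked with probability at most $q^{-K^4}+2(K^2+1)2^{-K^4}$.

The sum of these probabilities is $O(1/K)$, so some choice avoids every failure. By Proposition 4, the $K+1$ numbers $\delta_{a_r}(t_h)\in[0,D]$ then differ pairwise by more than $1-6/K$. Hence $D>K-6$.

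*Growth rate.* The numbers $b_r=16\bar A_r\log_2q$ satisfy $b_r=16(\log_2q)2^{b_{r-1}/2}\le2^{b_{r-1}}$. Thus
$$\log^*(16\bar A_K)\le K+1+\log^*b_{-1}=K+o(K).$$
We can therefore take $K\ge(1-o(1))\log^*L$. ∎

### C. A Matching Schedule

The iterated logarithm is the true order of the delay in these instances. To attain it, we let generations of comparable age share a *lane*, that is, a short interval of lags.

**Theorem 2.** The assignment $\Pi^*$ in $\mathcal I_L$ has an execution with delay at most $6\log^*L+7$.

*Proof.* We prescribe piecewise linear lags and offsets. A piece of duration $\tau$ on which they change by $x$ and $y$ respects the speed limit if
$$y^2/\tau\le x\le\tau.\tag{6}$$

*Separation within a lane.* Call the offsets of a set of agents *$j$-spread* if they lie in $[0,2X_j]$ and satisfy $\xi_b-\xi_a\ge\Delta$ whenever $a\prec b$ share their first $j$ label digits. This property is preserved by convex combinations and by increasing $j$ up to $L$.

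Agents with $j$-spread offsets and lags at most $t/4$ cannot collide at a time $t\ge t_j$. Indeed, for $a\prec b$ and $\gamma=\varphi_b-\varphi_a$,
$$v(\varphi_a)\cdot(p_b-p_a)=(t-\delta_b)\sin\gamma+\xi_b\cos\gamma-\xi_a\ge\frac{\gamma t}2+\xi_b-\xi_a\ge\Delta.\tag{7}$$
If the labels differ within the first $j$ digits, the last step follows from (1). All lags below are less than $t/4$ at the times considered.

Let $f_i(a)$ be $\Delta$ times the number of agents $b\prec a$ of generation $i$ that share their first $i$ label digits with $a$. Then $0\le f_i\le X_i$. The function $F_j=\sum_{i\le j}f_i$ is $j$-spread on the agents of generations at most $j$. The radii are $k$-spread on generation $k$, and $L$-spread on all agents.

*The schedule.* Let $Z_1=1$ and $Z_{r+1}=2^{Z_r}$. We maintain the following state at time $t_h$, for $h=2,\dots,L+2$.

- Generations $k\ge h-1$ form lane $0$. They have driven straight at unit speed since time zero.
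- For $r\ge1$, the generations with $Z_r<h-k\le Z_{r+1}$ form lane $r$. Their offsets are $F_{h-1-Z_r}$, and their lags lie in $[6r,6r+\frac12]$.

For $h\le L+1$ and each $r\ge1$ with $Z_r<h$, generation $h-Z_r$ is the *mover* into lane $r$. The agents that remain in lane $r$ are its *residents*. Starting at $t_h$, three steps are performed simultaneously for all $r$. Lags and offsets are constant unless stated otherwise.

1. During three time units, the mover increases its lag to $6r-3$.
2. During a time $t_h$, the mover and the residents change their offsets linearly to $F_{h-Z_r}$. The mover's lag grows by $1$, and the residents' lags grow by $q^{-2Z_r}$.
3. During two time units, the mover increases its lag to $6r$.

In step 2, the mover's offsets change by at most $2X_{h-1}$ and the residents' by at most $X_{h-Z_r}$. Thus (6) holds throughout. The total lag acquired as a resident of lane $r$ is at most $Z_{r+1}q^{-2Z_r}\le\frac12$. The required state therefore holds at $t_{h+1}$.

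*Safety.* Group each mover with its old lane in step 1, by itself in step 2, and with its new lane from step 3 onwards. The lags of different groups differ by at least two.

Every agent satisfies $t-\|p\|\le\delta$. Outside lane 0, (3) also gives $t-\|p\|\ge\delta-\frac12$. Since lane 0 has the smallest lags, agents in different groups have norms that differ by more than one.

Within a group other than lane 0, the offsets are $(h-1)$-spread, so (7) applies. Agents in lane 0 are within distance three of their straight trajectories, so Proposition 2 keeps them apart.

*Arrival.* At time $t_{L+2}$, lane 0 is empty. During the next $t_{L+2}$ time units, all offsets change linearly to the radii while all lags grow by $\frac12$. The same safety argument applies with $j=L$. Afterwards each agent drives straight to its destination and stops. The offsets are now $L$-spread on all agents, so (7) continues to apply.

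Only lanes with $Z_r\le L$ are used, and these have $r\le\log^*L+1$. Each agent arrives by time $B+6r+1$. ∎

Restoring the length scale gives a negative answer to Problem 1.

**Corollary 1.** Fix a safety distance $s>0$ and any spacing. There are instances in the Euclidean plane with this spacing, a unique bottleneck assignment, positive margins and $B\to\infty$, for which the infimal delay $D^*$ of that assignment satisfies
$$(1-o(1))\,s\log^*(B/s)\le D^*\le(6+o(1))\,s\log^*(B/s).$$
Another assignment for the same instances can be executed in time $B+s$.

**Remark 1.** Trajectories that satisfy valid local safety constraints and reach their destinations under the speed limit form an execution. The lower bound therefore applies to every choice of safe sets for $\Pi^*$, convex or not. Since $\mu\ge s^2/B$, the delay is also at least $(1-o(1))\,s\log^*(s/\mu)$.

## V. Case Study

The delay in Theorem 1 grows slowly because the agents may choose their paths freely. We now consider agents that control only their speed along the straight segment to their destination. This includes schemes that postpone departures.

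Let $N$ be a multiple of $12\Delta$, and set $B=N^2$ and $J=N/(4\Delta)$. For integers $0\le i<B/(6\Delta)$ and $0\le j<J$, introduce an agent $a$ with
$$r_a=\frac B3+2\Delta i+\frac{\Delta j}{J},\qquad\varphi_a=\frac j{JN},\qquad p_a(0)=-r_au(\varphi_a),\qquad g_a=(B-r_a)u(\varphi_a).$$
Agents with different $i$ have values of $r$ more than $\Delta$ apart. Agents with the same $i$ have angles at least $4\Delta/B$ apart. Since $B/3\le r_a\le2B/3$, Assumption 1 holds.

For $r_a>r_b$ and $\gamma=\varphi_a-\varphi_b$, the definitions give $B\gamma^2\le r_a-r_b$. The law of cosines then yields
$$\|p_a(0)-g_b\|^2\ge(B+r_a-r_b)^2-B^2\gamma^2>B^2 .$$
In any other assignment, the reassigned agent with the largest $r$ thus has a trip longer than $B$. So $a\mapsto g_a$ is the unique solution of the BAP.

All $n=B^{3/2}/(24\Delta^2)$ segments contain the origin, and visits to it by different agents must be more than one time unit apart. An execution on these segments therefore takes time at least $B^{3/2}/(24\Delta^2)-1$.

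## VI. Conclusions

A sufficient robustness margin allows a bottleneck assignment to be executed without delay. We showed that in the Euclidean plane no fixed spacing of the agents guarantees even a bounded delay, whatever controller is used. In the instances constructed here, the least delay is of order $s\log^*(B/s)$, and a nearly optimal assignment reduces it to at most $s$. A general constant-delay guarantee must therefore keep some further hypothesis, such as robustness, or allow the assignment to be suboptimal.

Our upper bounds concern these instances only. We have not determined the worst-case delay over all separated instances, or whether a suitable reassignment always achieves a constant delay. Other norms and higher dimensions are also not covered.

## Appendix I: Proof of Proposition 1

Distinct radii differ by at least $\Delta$. Two agents with equal radii belong to different rows of one generation $k$. By (1), their angles differ by at least $3\Delta/(2X_k)$, so their initial positions are at least $\Delta$ apart.

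Destinations with the same label are translates of the initial positions by a common vector. For different labels, $\|u(\varphi_a)-u(\varphi_b)\|\ge\Delta/X_L$, so $\|g_a-g_b\|\ge B\Delta/X_L-4X_L\ge\Delta$.

Every trip under $\Pi^*$ has length $B$, and
$$\|p_b(0)-g_a\|^2=B^2+\|p_b(0)-p_a(0)\|^2+2B\rho_b\sin(\varphi_b-\varphi_a).$$
In any other assignment, let $b$ be a reassigned agent with the largest angle. It receives some $g_a$ with $a\ne b$ and $\varphi_a\le\varphi_b$. Its trip therefore has length at least $\sqrt{B^2+\Delta^2}$.

The same argument applies after any pairs of $\Pi^*$ have been removed. At each stage of the sequential procedure of [1], forbidding a remaining pair thus raises the bottleneck by at least $\sqrt{B^2+\Delta^2}-B$, while forbidding any other edge leaves it unchanged. This gives the bound on the margins. ∎

## Appendix II: Proof of Proposition 2

Let $a\prec b$ have generations $k_a$ and $k_b$, and put $\gamma=\varphi_b-\varphi_a\ge0$. The inner product of their initial relative position and their relative velocity is $(\rho_b-\rho_a)\sin\gamma$. If $\rho_b\ge\rho_a$, their distance never decreases.

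Suppose that $\rho_b<\rho_a$. The component of $p_a(t)-p_b(t)$ along the bisector of their directions is constant and equals $(\rho_a+\rho_b)\sin(\gamma/2)$. If the labels differ within the first $k_a$ digits, this is at least $\Delta/2$ by (1).

Otherwise $k_b<k_a$, because rows are sorted, and $\gamma\le3\Delta/X_{k_a+1}$. The initial distance is at least $(1-2/q)X_{k_a}$. Until time $2t_{k_b+1}\le2t_{k_a}$, it changes by at most $6X_{k_a}/\Delta$. ∎

## Appendix III: Proof of Proposition 3

List the rows in dictionary order of their strings, with a prefix placed before its extensions. List the agents within each row by radius, and list the destinations by label. Give the $j$-th agent the label of the $j$-th destination, and denote its new angle by $\psi_a$. For each new angle $\psi$, match the agents to the destinations with that angle in the order of their coordinates along $v(\psi)$.

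Let $a$ lie in row $c$ of generation $k$. Every agent whose original label is smaller than $c0\cdots0$ lies in an earlier row. Hence the new label of $a$ is at least $c0\cdots0$, and (1) gives
$$\rho_a(\varphi_a-\psi_a)\le6/\Delta.\tag{8}$$
The new trip has a component in $[B/2,B+6/\Delta]$ along $u(\psi_a)$ and a transverse component of magnitude at most $2X_L$. Its length is less than $B+1$. Let every agent move at constant velocity and arrive at time $B+1$. Then
$$\|p_a(t)-p_a(0)-tu(\psi_a)\|\le5X_Lt/B.\tag{9}$$

If $\psi_a=\psi_b$, the initial and final relative positions have norms at least $\Delta$ and a non-negative inner product. As in [3], the distance stays at least $\Delta/\sqrt2$.

Now let $\psi_a<\psi_b$, so that $a$ is listed before $b$. For $t\ge X_L^2$, (9) bounds their distance from below by $t\Delta/X_L-15X_L\ge\Delta$. For $t\le X_L^2$, the error in (9) is at most one. It therefore suffices to show that the motions $p_a(0)+tu(\psi_a)$ and $p_b(0)+tu(\psi_b)$ stay $\Delta-1$ apart.

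Their relative velocity is a positive multiple of $v(\bar\psi)$, where $\bar\psi=(\psi_a+\psi_b)/2$. All angles lie in $[0,3\Delta/X_1]$. Replacing $\rho\cos\alpha$ by $\rho$, or $\rho\sin\alpha$ by $\rho\alpha$, thus causes an error of at most $9/\Delta^2$ in what follows.

- If $\rho_b>\rho_a$, the component of $p_b-p_a$ along $v(\bar\psi)$ starts at no less than $\Delta-1$ and increases.
- If $\rho_b\le\rho_a$, then $k_b\le k_a$ and the rows are different. The listing order implies that the original labels differ within the first $k_b$ digits, with $\varphi_a<\varphi_b$. The component of $p_a-p_b$ along $u(\bar\psi)$ is constant. By (1) and (8), it is at least
$$(\rho_a-\rho_b)(\bar\psi-\varphi_a)+\rho_b(\varphi_b-\varphi_a)-1\ge-\frac6\Delta+\frac{3\Delta}2-1\ge\Delta .$$

This covers all pairs. ∎

## References

[1] T. A. Wood, M. Khoo, E. Michael, C. Manzie and I. Shames, "Collision avoidance based on robust lexicographic task assignment," arXiv:2002.11247, 2020.

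[2] P. MacAlpine, E. Price and P. Stone, "SCRAM: Scalable collision-avoiding role assignment with minimal-makespan for formational positioning," *Proc. AAAI*, 2015.

[3] M. Turpin, N. Michael and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *Int. J. Robotics Research*, vol. 33, 2014.

[4] M. Turpin, K. Mohta, N. Michael and V. Kumar, "Goal assignment and trajectory planning for large teams of interchangeable robots," *Autonomous Robots*, vol. 37, 2014.

[5] V. Krátký et al., "CAT-ORA: Collision-aware time-optimal formation reshaping for efficient robot coordination in 3D environments," arXiv:2412.00603, 2024.

[6] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Computing*, vol. 48, 2019.

[7] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.
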